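# A 2.8-Approximation for Universal Facility Location

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Universal Facility Location problem, splittable demands in a metric space are assigned to facilities. Each unit of demand pays the distance it travels, and each facility pays a nondecreasing, left-continuous function of its load. The best published approximation ratio is $5+\varepsilon$, even for the special case of opening costs with non-uniform hard capacities.

We give a deterministic polynomial-time 2.8-approximation algorithm. The cost functions may be explicit step functions, or they may be given by an oracle for their values and for the capacity that a given budget buys. The algorithm runs a local search on a convexified potential, over relaxed solutions in which facilities can rent capacity fractionally through shared hubs. It then buys more capacity greedily and rounds the rentals. The exponent in the running time is a very large constant.

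## 1 Introduction

A facility location problem asks where to install capacity and how to route demand to it, so that installation and transportation together cost as little as possible. Its variants differ in how installation is priced. An open facility may serve any amount of demand, it may have a hard capacity, or it may be opened in several copies. The *universal facility location problem* [13, 20] covers all of these by charging each facility an arbitrary nondecreasing function of its load.

The metric uncapacitated problem is now well understood. The lower bound of about 1.463 due to Guha and Khuller [12] was recently matched [22, 14]. With hard capacities, the natural linear program has an unbounded integrality gap. An, Singh and Svensson [2] found a relaxation with a constant gap, and Kao [17] rounded it within a factor of 9.0927.

Local search has given better ratios. After the work of Korupolu, Plaxton and Rajaraman [19] and Chudak and Williamson [8] on equal capacities, Pál, Tardos and Wexler [23] handled arbitrary hard capacities. Their ratio was later reduced to $5.83+\varepsilon$ [25] and to $5+\varepsilon$ [5]. A ratio of $3+\varepsilon$ is known when all capacities are equal [1], and when all opening costs are equal [11].

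For the universal problem, Mahdian and Pál [20] gave the first constant ratio, $7.88+\varepsilon$. It was improved to $6.702+\varepsilon$ by Vygen [24], to $5.83+\varepsilon$ by Angel, Thang and Regnault [3], and to $5+\varepsilon$ by Bansal, Garg and Gupta [6]. Recent papers [10, 11] still report 5 as the best ratio for hard capacities.

We give a deterministic 2.8-approximation algorithm for the metric universal problem with splittable demands and nondecreasing, left-continuous costs, in the oracle model of Section 2.1. This also improves all the ratios quoted above for hard capacities. More generally, for fixed $\mu\in(0,1/2]$ and $\varepsilon>0$, our solution costs at most
$$(2+\ln(1/\mu)+\varepsilon)\,c_f(S^*)+(1+4\mu+\varepsilon)\,c_s(S^*),$$
where $c_f(S^*)$ and $c_s(S^*)$ are the facility and service costs of any solution $S^*$. The running time is polynomial, but its exponent is far too large for practical use.

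Our local search minimizes a potential that charges a facility both for the capacity it has bought and for the convex envelope of its cost at its current load. Draining a nearly full facility therefore earns credit. A facility with much spare capacity can instead be closed by using the spare capacity of others. A pairing lemma arranges these closings so that each facility of the optimum is needed with total weight at most one.

One closing may still require opening many cheap facilities, and we cannot enumerate such sets. We open only the few most expensive ones and let the rest be used fractionally. A small budget placed at the closed facility, which we call a hub, pays for rounding them at the end. Every operation then involves a constant number of discrete choices and one minimum cost flow computation.

Several ingredients come from earlier work:

- Local search on a modified objective is due to Khanna et al. [18], and was applied to $k$-median in [9].
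- Our potential extends the fixed-plus-linear cost used for soft capacities [16, 21].
- Alternating paths, the distinction between heavily and lightly loaded facilities, and rerouting through a facility of the optimum come from [19, 8, 4, 1].
- Collecting reassignment gains in the same operation that closes a facility appears in [1, 5, 6]. Swaps of constant size appear in [4, 11].
- A hub is a fractional and persistent version of the pivot of [20].
- Greedy augmentation and its logarithmic analysis are from [12, 7, 21].

Section 2 sets up the problem and notation. Section 3 presents the algorithm for step functions. Section 4 analyzes it and extends it to general cost functions, and Section 5 lists open questions.

## 2 Definitions

### 2.1 The Universal Facility Location Problem

An instance has a set $F$ of facilities, a set $D$ of clients with demands $d_j$, and symmetric distances $c$ on $F\cup D$ that obey the triangle inequality. Distinct points may be at distance zero. Facility $i$ has a nondecreasing, left-continuous cost function $f_i:[0,\infty)\to[0,\infty]$. Every solution pays $\sum_i f_i(0)$, so we subtract this constant and assume $f_i(0)=0$.

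An *assignment* is a vector $x\ge0$ with $\sum_i x_{ij}=d_j$ for every client $j$. It gives facility $i$ the *load* $u_i=\sum_j x_{ij}$. The solution $S=(u,x)$ has cost $c(S)=c_f(S)+c_s(S)$, where
$$c_f(S)=\sum_i f_i(u_i),\qquad c_s(S)=c_s(x)=\sum_{i,j}c_{ij}x_{ij}.$$
We write OPT for the minimum cost and $r^+$ for $\max(r,0)$.

Demands and distances are rational numbers in binary. An oracle returns the value $f_i(u)$ for a given $u$. For a given budget $\beta\ge0$, it also returns the largest $u\le\sum_j d_j$ with $f_i(u)\le\beta$. Its answers are rationals of polynomial length, or $\infty$.

One transportation problem decides whether $\mathrm{OPT}=0$, so we assume $\mathrm{OPT}>0$. As in [20], we start from some solution $S_0$ of finite cost, and the running time may depend polynomially on $\log(c(S_0)/\mathrm{OPT})$. For explicitly listed step functions, the oracle and $S_0$ are immediate, and this logarithm is polynomial in the input length.

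### 2.2 Special Cases

In a *step instance*, facility $i$ has an explicit finite set $Z_i$ of *sizes*, which includes 0. Let $\lceil u\rceil_i$ be the smallest size that is at least $u$. The function $f_i$ is finite on $Z_i$, satisfies $f_i(u)=f_i(\lceil u\rceil_i)$, and is infinite beyond the largest size. Let $\bar f_i$ be the cost of the largest size. The instance has *spread* $\Lambda\ge1$ if
$$\bar f_i\le\Lambda f_i(u)\qquad\text{for all } i \text{ and all } u>0.$$

Facility location with hard capacities is the case of one positive size per facility, so it has spread 1. Section 4.3 reduces the general problem to step instances of constant spread.

### 2.3 Convex Envelopes

Let $\phi:Z_i\to[0,\infty]$ be nondecreasing, with $\phi(0)=0$. Its *envelope* $\operatorname{env}\phi$ is the largest convex function on $[0,\infty)$ that is at most $\phi$ on $Z_i$. The envelope is nondecreasing and piecewise linear. It is infinite beyond the last size at which $\phi$ is finite.

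Each $u>0$ with a finite envelope value lies in an interval $(z^-,z^+]$ between two consecutive sizes at which the envelope equals $\phi$. We call this interval the *piece at $u$*. The envelope is linear on it.

**Lemma 2.1.** *Suppose that $\phi'(z')-\phi'(z)\le\phi(z')-\phi(z)$ for all sizes $z<z'$ with $\phi(z')$ finite. Then, for all $u\le v$ with $\operatorname{env}\phi(v)$ finite,*
$$\operatorname{env}\phi'(v)-\operatorname{env}\phi'(u)\le\operatorname{env}\phi(v)-\operatorname{env}\phi(u).$$

*Proof.* We use the max–min formula of isotonic regression. At a point $r\in(0,v)\setminus Z_i$, the slope of $\operatorname{env}\phi$ is
$$\max_{z<r}\ \min_{z'>r}\ \frac{\phi(z')-\phi(z)}{z'-z},$$
where $z$ and $z'$ range over sizes. Indeed, the line through the piece at $r$ lies below $\phi$. So every chord starting at $z^-$ has at least the slope of this line, and every chord ending at $z^+$ has at most that slope.

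Replacing $\phi$ by $\phi'$ does not increase the expression. Integrating from $u$ to $v$ proves the lemma. ∎

## 3 The algorithm

Until Section 4.3 we work with a step instance of spread $\Lambda$ with $n$ facilities. We are given a number $G>0$ and a solution of cost at most $G$. Fix rationals $\mu\in(0,1/2]$ and $\varepsilon\in(0,1/3]$, and put
$$\lambda=2\mu,\qquad \tau=\ln(1/\mu),\qquad p=\lceil\Lambda/\varepsilon^2\rceil,\qquad \eta=\varepsilon G/n.$$

**Plans.** The algorithm maintains a *plan* $P=(b,H,x)$. Here $b_i\in Z_i$ is the capacity *bought* at facility $i$, the number $H_v\ge0$ is a *hub budget* at the location of facility $v$, and $x$ is an assignment with loads $u$.

A load may exceed the bought capacity. The excess is then rented through a hub whose budget covers $\bar f_i$. The distance to the nearest such hub is
$$\delta_i=\min\{c_{iv}:H_v\ge\bar f_i\},$$
and $\delta_i=\infty$ if there is none. For sizes $b,z\in Z_i$, define
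$$\chi_i^b(z)=\begin{cases}0,& z\le b,\\ f_i(z)-f_i(b)+2\delta_i(z-b),& z>b,\end{cases}\qquad\quad \psi_i^b(z)=f_i(\min(z,b))+\mu\,\chi_i^b(z).$$
Let $h_i^b=\operatorname{env}\chi_i^b$ and $g_i^b=\operatorname{env}\psi_i^b$. We omit the superscript when it is the current $b_i$. The *value* and the *potential* of a plan are
$$V(P)=\sum_i\big(f_i(b_i)+h_i(u_i)\big)+\sum_vH_v+c_s(x),$$
$$\Phi(P)=\sum_i\big(f_i(b_i)+g_i(u_i)\big)+\frac1\varepsilon\sum_vH_v+\lambda\,c_s(x).$$
For example, an open facility with opening cost $f$ and hard capacity $U$ contributes $f$ to the value and $f(1+u_i/U)$ to the potential.

Raising a hub budget never increases $g_i^b$ or $h_i^b$. The definitions also give
$$\mu h_i^b\le g_i^b\le f_i(b)+\mu h_i^b,\qquad\text{and}\qquad g_i^b(u)\le f_i(u)\ \text{ for } u\le b.\tag{1}$$
Since $h_i^{b'}$ vanishes on $[0,b']$, Lemma 2.1 gives
$$h_i^{b'}(u)+h_i^b(u')\le h_i^b(u)\qquad\text{whenever } b\le b' \text{ and } u'\le\min(u,b').\tag{2}$$

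For fixed $b$ and $H$, an assignment minimizing $V$ or $\Phi$ is a minimum cost flow with convex piecewise linear costs. It can be found exactly in polynomial time.

The algorithm has three phases.

**Local search.** Start with $H=0$. Set $b_i=\lceil u_i\rceil_i$, using the loads of the given solution, and choose $x$ to minimize $\Phi$. An *operation* consists of three steps:

- change $b_i$ at up to $p+1$ facilities;
- optionally raise one hub budget to one of the values $\bar f_i$;
- choose $x$ to minimize $\Phi$.

Apply operations as long as one of them lowers $\Phi$ by more than $\eta$.

**Augmentation.** Keep $H$ fixed, and let $X(b)=\min_x\big(\sum_ih_i^{b_i}(u_i)+c_s(x)\big)$. A *purchase* raises one $b_i$ to a larger size. Its price is the increase in $f_i(b_i)$, and its gain is the decrease in $X$.

While some purchase has a gain greater than its price, make such a purchase with the smallest ratio of price to gain. At the end, take an assignment attaining $X(b)$.

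**Rounding.** Convert the plan into a solution using the following lemma.

**Lemma 3.1.** *A plan $P$ of finite value can be converted in polynomial time into a solution of cost at most $V(P)$.*

*Proof.* A facility with $u_i\le b_i$ keeps its load and costs at most $f_i(b_i)$.

For any other facility, let $(z_i^-,z_i^+]$ be the piece of $h_i$ at $u_i$. We have $z_i^-\ge b_i$, because $h_i(b_i)=\chi_i(b_i)=0$. Put $q_i=z_i^+-z_i^-$ and $\beta_i=f_i(z_i^+)-f_i(z_i^-)$, and write $u_i=z_i^-+\theta_iq_i$. Then
$$f_i(b_i)+h_i(u_i)\ge f_i(z_i^-)+\theta_i(\beta_i+2\delta_iq_i).\tag{3}$$
Keep $z_i^-$ units at $i$, and send the other $\theta_iq_i$ units to a hub attaining $\delta_i$.

Now consider the facilities that send demand to one hub $v$. Choose numbers $\theta_i'\in[0,1]$ minimizing $\sum_i\theta_i'(\beta_i+\delta_iq_i)$ subject to $\sum_i\theta_i'q_i=\sum_i\theta_iq_i$. This fractional knapsack problem has an optimum with at most one fractional coordinate. Send $\theta_i'q_i$ units from $v$ to $i$, and pay $\beta_i$ if $\theta_i'>0$.

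The fractional coordinate costs an extra amount of at most $\bar f_i\le H_v$. By the triangle inequality, the rerouting and these payments together cost at most
$$\sum_i\theta_i\delta_iq_i+\sum_i\theta_i'(\beta_i+\delta_iq_i)+H_v\le\sum_i\theta_i(\beta_i+2\delta_iq_i)+H_v.$$
Sum over the hubs and apply (3). ∎

**Running time.** By (1), the initial potential is at most $2G$. So local search performs at most $2n/\varepsilon$ operations, and it ends with
$$\sum_vH_v\le2\varepsilon G.\tag{4}$$
Augmentation makes at most $\sum_i|Z_i|$ purchases. The whole algorithm takes time $N^{O(p)}$ on an input of length $N$.

## 4 The analysis

We first show what augmentation achieves from an arbitrary plan. We then bound the resulting expression for a locally optimal plan. Both steps use the following standard decomposition.

**The exchange graph.** Let $x$ and $x^*$ be assignments with loads $u$ and $u^*$. Call facility $i$ a *source* if $u_i>u_i^*$, and a *sink* otherwise. Put $\Delta_i=|u_i-u_i^*|$.

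Send $x_{ij}$ units of flow from facility $i$ to client $j$, and $x_{ij}^*$ units from $j$ to $i$. Decompose this flow into cycles and paths from sources to sinks. Let $y_{st}$ be the total flow on the paths from $s$ to $t$, and call $st$ an *edge* if $y_{st}>0$. Thus $\sum_ty_{st}=\Delta_s$ and $\sum_sy_{st}=\Delta_t$.

For an edge $st$, let $\ell_{st}$ be the total length of the facility-to-client arcs of a path, averaged over the paths from $s$ to $t$ in proportion to their flow. Define $\ell_{st}^*$ in the same way for the client-to-facility arcs. Let $L_0$ and $L_0^*$ be the costs of the two kinds of arcs in the cycles. Then
$$c_s(x)=L_0+\sum_{st}y_{st}\ell_{st},\qquad c_s(x^*)=L_0^*+\sum_{st}y_{st}\ell^*_{st},\qquad c_{st}\le\ell_{st}+\ell_{st}^*.$$

To *shift* $y\le y_{st}$ units along $st$, scale the flow on its paths by $y/y_{st}$. Subtract the facility-to-client part from $x$, and add the client-to-facility part. This moves $y$ units of load from $s$ to $t$ and leaves the other loads unchanged. It changes the service cost by $y(\ell_{st}^*-\ell_{st})$. Shifts along different edges can be made simultaneously.

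Shifting the cycles changes no load. Hence $L_0\le L_0^*$ whenever $x$ is a cheapest assignment with its loads.

### 4.1 Bounding the service cost

**Lemma 4.1.** *Let augmentation start from a plan $(b,H,x)$ of finite value, and let $(u',x')$ be any solution of finite cost. The final plan has value at most*
$$\sum_i\big(f_i(b_i)+\mu h_i(u_i)\big)+\sum_vH_v+\mu c_s(x)+(1-\mu)c_s(x')+\tau\sum_i\big(f_i(u_i')-f_i(b_i)\big)^+.$$

*Proof.* Fix any $B>\sum_i(f_i(u_i')-f_i(b_i))^+$. Consider a moment during augmentation. Let $\tilde b$ be the current capacities, let $\tilde h_i=h_i^{\tilde b_i}$, and let $\tilde x$ attain $X(\tilde b)$, with loads $\tilde u$. Put $Y=X(\tilde b)-c_s(x')$.

For each $i$, consider raising $\tilde b_i$ to $\max(\tilde b_i,\lceil u_i'\rceil_i)$. If this changes nothing, its price and gain are zero. These $n$ purchases have total price at most $B$. We claim that their individual gains sum to at least $Y$.

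Use the exchange graph of $\tilde x$ and $x'$. For the purchase at a source $s$, keep the assignment. By (2), the gain is at least $\tilde h_s(u_s')$.

For the purchase at a sink $t$, shift all edges into $t$ in full. The term $\tilde h_t(\tilde u_t)$ drops to zero. By convexity, each source $s$ saves at least
$$\frac{y_{st}}{\Delta_s}\big(\tilde h_s(\tilde u_s)-\tilde h_s(u_s')\big).$$
Over all $n$ purchases, the savings listed so far sum to $\sum_i\tilde h_i(\tilde u_i)$. The service savings sum to at least $c_s(\tilde x)-c_s(x')$, because $L_0\le L_0^*$. This proves the claim.

Consequently, if $Y>B$, some purchase has a ratio of price to gain of at most $B/Y<1$. In particular, $Y\le B$ at termination. Define the concave function
$$W(Y)=\begin{cases}Y,&Y\le B,\\ B+B\ln(Y/B),&Y>B.\end{cases}$$
A chosen purchase with gain $\Gamma$ has price at most $\Gamma\,W'(Y)\le W(Y)-W(Y-\Gamma)$. So the total price plus the final $Y$ is at most $W(Y_0)$, where $Y_0$ is the initial value of $Y$.

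The tangent to $W$ at $B/\mu$ gives $W(Y_0)\le\tau B+\mu Y_0$. Also, $Y_0\le\sum_ih_i(u_i)+c_s(x)-c_s(x')$. Letting $B$ decrease to its lower limit proves the lemma. ∎

### 4.2 Bounding the facility cost

Let $(b,H,x)$ be the plan at the end of local search, and let $S^*=(u^*,x^*)$ be any solution of finite cost. We use the exchange graph of $x$ and $x^*$. Write
$$m_i=f_i(b_i),\qquad f_i^*=f_i(u_i^*),\qquad b_i^*=\lceil u_i^*\rceil_i,\qquad \hat m_i=\min(m_i,f_i^*).$$
Local optimality means that a permitted change of $b$ and $H$, followed by any reassignment, changes $\Phi$ by at least $-\eta$. A reassignment alone cannot lower $\Phi$ at all.

**Sources.** For a source $s$, put
$$\rho_s=\frac{g_s(u_s)-g_s(u_s^*)}{\Delta_s}\ge0.$$
By convexity, removing up to $\Delta_s$ units from $s$ lowers $g_s$ by at least $\rho_s$ per unit. Call $s$ *regular* if $u_s\le b_s$, and *overloaded* otherwise.

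For a regular source, let $(z_s^-,z_s^+]$ be the piece of $g_s$ at $u_s$, and let $\sigma_s\ge\rho_s$ be its slope. Define
$$a_s=\max(z_s^-,u_s^*),\qquad w_s=\frac{z_s^+-u_s}{z_s^+-a_s}\in[0,1),\qquad R_s=m_s+g_s(a_s)-2f_s(a_s).$$
We will consider an operation that closes $s$ down to the load $a_s$. It saves $R_s$ beyond the decrease in $g_s$, and we will give it weight $w_s$. For an overloaded source, put $w_s=R_s=0$.

**Lemma 4.2.** *Every source satisfies*
$$m_s+\mu h_s(u_s)\le2f_s^*+\rho_s\Delta_s+w_sR_s+3\eta.$$

*Proof.* We drop the subscript $s$.

*Regular sources.* Here $h(u)=0$. We first note that $g(z^+)\ge m-\eta$. This is clear if $z^+\ge b$. Otherwise, lowering $b$ to $z^+$ does not increase $g(u)$, so local optimality gives $m\le f(z^+)+\eta=g(z^+)+\eta$.

Since $g(u)=wg(a)+(1-w)g(z^+)$, it follows that
$$\rho\Delta+wR\ge m-\eta-\big[g(u^*)+2w(f(a)-g(a))\big].$$
By (1), $0\le g(u^*)\le f^*$. If $a=z^-$, then $f(a)=g(a)$ and the bracket is at most $f^*$. If $a=u^*$, the bracket is at most $g(u^*)+2(f^*-g(u^*))\le2f^*$. The lemma follows in both cases.

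*Overloaded sources.* Here $\delta$ is finite. We claim that
$$m+\mu h(u)\le g(u)+\eta.\tag{5}$$
Let $(z^-,z^+]$ be the piece of $g$ at $u$, and write $u=(1-\theta)z^-+\theta z^+$. If $z^-\ge b$, then $\psi=m+\mu\chi$ at both ends, and (5) follows from the convexity of $h$.

Suppose that $z^-<b$. Lowering $b$ to $z^-$ raises $\psi$, and hence $g$, by at most $\lambda\delta(b-z^-)$. Local optimality therefore gives
$$m-f(z^-)\le\lambda\delta(b-z^-)+\eta.$$
Using $\chi(z^+)\ge2\delta(z^+-b)$, we also have
$$h(u)\le\frac{u-b}{z^+-b}\,\chi(z^+)\le\theta\chi(z^+)-2\delta(1-\theta)(b-z^-).$$
These two inequalities and $g(u)=(1-\theta)f(z^-)+\theta(m+\mu\chi(z^+))$ give (5).

Since $g(u)=g(u^*)+\rho\Delta$, it remains to show that $g(u^*)\le2f^*+2\eta$. If $u^*\le b$, this follows from (1). Otherwise, consider raising $b$ to $b^*$ and keeping $x$. By (5), local optimality, (1) and (2), in that order,
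$$2m+\mu h(u)-2\eta\le f^*+g^{b^*}(u)\le2f^*+\mu h^{b^*}(u)\le2f^*+\mu h(u)-\mu h(u^*).$$
Hence $g(u^*)\le m+\mu h(u^*)\le2f^*+2\eta$. ∎

**Sinks.** For a sink $t$, let $k_t$ be the envelope of the function that equals $f_t$ on sizes up to $b_t^*$ and is infinite on larger sizes. Put
$$B_t=f_t^*+k_t(u_t)-m_t-g_t(u_t),\qquad \alpha_t=\frac{k_t(u_t^*)-k_t(u_t)}{\Delta_t},\qquad \xi_t=\frac{(1-\mu)\hat m_t}{\Delta_t},$$
with $\alpha_t=\xi_t=0$ if $\Delta_t=0$. From $\mu h_t\le g_t$ and $k_t(u_t^*)\le f_t^*$ we get
$$m_t+\mu h_t(u_t)\le2f_t^*-B_t-\alpha_t\Delta_t.\tag{6}$$

A sink can take more load by buying capacity or by renting it.

**Lemma 4.3.** *Suppose that the load of a sink $t$ increases by $y\in[0,\Delta_t]$.*

*(a) If $b_t$ is set to $b_t^*$, the term $f_t(b_t)+g_t(u_t)$ of the potential increases by at most $B_t+\alpha_ty$.*

*(b) If $b_t$ is unchanged and $H_s$ is raised, if necessary, to at least $\bar f_t$, this term increases by at most $(\mu\alpha_t+\lambda c_{st}+\xi_t)\,y$.*

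*Proof.* Part (a) follows from $g_t^{b_t^*}\le k_t$ and the convexity of $k_t$.

For (b), let $\psi'$ and $g'$ be the functions $\psi_t$ and $g_t$ after the change, when $\delta_t\le c_{st}$. On sizes up to $b_t^*$, define
$$\phi(z)=\mu f_t(z)+\lambda c_{st}z+(1-\mu)f_t(\min(z,b_t)),$$
and let $\phi$ be infinite on larger sizes. The increments of $\psi'$ are at most those of $\phi$.

The last term of $\phi$ lies between $0$ and $(1-\mu)\hat m_t$. Therefore $\operatorname{env}\phi(v)-\mu k_t(v)-\lambda c_{st}v$ lies between the same bounds for every $v\le b_t^*$. If $\Delta_t>0$, Lemma 2.1 gives
$$g'(u_t^*)-g'(u_t)\le(\mu\alpha_t+\lambda c_{st}+\xi_t)\Delta_t.$$
The claim follows from the convexity of $g'$ and from $g'(u_t)\le g_t(u_t)$. ∎

**Adding capacity.** For an edge $st$ and a sink $t$, define
$$\gamma_{st}=\rho_s+\lambda(\ell_{st}-\ell_{st}^*),\qquad \Gamma_t=\sum_sy_{st}(\gamma_{st}-\alpha_t)^+.$$
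Call the edge *profitable* if $\gamma_{st}>\alpha_t$. The operation $\mathsf{add}(t)$ sets $b_t=b_t^*$ and shifts all profitable edges into $t$ in full. By Lemma 4.3(a), it changes $\Phi$ by at most $B_t-\Gamma_t$. Hence
$$B_t-\Gamma_t\ge-\eta.\tag{7}$$

**Sharing spare capacity.** Let $N_t$ be the set of sources $s$ with $w_s>0$ and $y_{st}>0$. For $s\in N_t$, put
$$\kappa_{st}=\frac{y_{st}}{\Delta_s}(z_s^+-a_s),\qquad \bar y_{st}=(1-w_s)\kappa_{st}=\frac{y_{st}}{\Delta_s}(u_s-a_s)\le y_{st}.$$
For a source with $w_s>0$, summing over its edges gives
$$\sum_t\bar y_{st}=u_s-a_s,\qquad \sum_tw_s\kappa_{st}=z_s^+-u_s.\tag{8}$$
So $\bar y_{st}$ is the share of edge $st$ in the load that must leave when $s$ is closed. Similarly, $w_s\kappa_{st}$ is its share in the room that $s$ can offer at slope $\sigma_s$.

When $s$ is closed, we will forward $q^t_{sr}$ of the $\bar y_{st}$ units from $t$ to another source $r$. The remaining $q^t_{ss}$ units stay at $t$.

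**Lemma 4.4 (pairing).** *For every sink $t$, there are numbers $q^t_{sr}\ge0$, for $s,r\in N_t$, with the following properties.*

1. $\sum_rq^t_{sr}=\bar y_{st}$.
2. $w_sq^t_{sr}=w_rq^t_{rs}$.
3. $q^t_{sr}\le w_r\kappa_{rt}$ *for $r\ne s$.*
4. *The sources $s$ with $q^t_{ss}>0$ have total weight $\sum w_s\le1$.*

*Proof.* Choose symmetric numbers $Q_{sr}\ge0$, for $s\ne r$, with maximum sum subject to
$$Q_{sr}\le w_sw_r\min(\kappa_{st},\kappa_{rt}),\qquad \sum_{r\ne s}Q_{sr}\le w_s\bar y_{st}.$$
Let $Q_{ss}$ be the slack in the second constraint, and set $q^t_{sr}=Q_{sr}/w_s$. Properties 1–3 hold by construction.

Suppose that $O=\{s:Q_{ss}>0\}$ is nonempty. By maximality, the first constraint is tight for every pair in $O$. For the $s\in O$ with the smallest $\kappa_{st}$, we obtain
$$w_s(1-w_s)\kappa_{st}>\sum_{r\in O\setminus\{s\}}Q_{sr}=w_s\kappa_{st}\sum_{r\in O\setminus\{s\}}w_r.$$
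Dividing by $w_s\kappa_{st}$ gives property 4. ∎

For $s,r\in N_t$, consider shifting a small amount along $st$ and then reassigning it from $t$ to $r$. The loads of $s$ and $r$ lie in the interiors of their pieces. By the triangle inequality, the change in $\Phi$ per unit is at most
$$\pi^t_{sr}=\lambda(\ell_{st}^*-\ell_{st}+c_{tr})+\sigma_r-\sigma_s.$$
Since $x$ is optimal, $\pi^t_{sr}\ge0$. This also holds for $r=s$.

Put $\Pi_{st}=\sum_rq^t_{sr}\pi^t_{sr}\ge0$. By properties 1 and 2, the slopes cancel in the weighted sum:
$$\sum_{s\in N_t}w_s\Pi_{st}=\lambda\sum_{s\in N_t}w_s\bar y_{st}(\ell_{st}^*-\ell_{st}+c_{st})\le2\lambda\sum_{s\in N_t}y_{st}\ell_{st}^*.\tag{9}$$

**Closing a source.** Fix a source $s$ with $w_s>0$. Let $O_s$ be the set of sinks $t$ with $q^t_{ss}>0$. Let $E_s$ consist of the $p$ members of $O_s$ with the largest $f_t^*$, or all of $O_s$ if it has fewer members. The operation $\mathsf{close}(s)$ does the following.

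- Set $b_s=\lceil a_s\rceil_s$.
- Raise $H_s$, if necessary, to the largest $\bar f_t$ with $t\in O_s\setminus E_s$.
- For each $t\in E_s$, perform $\mathsf{add}(t)$. If $st$ is not profitable, also shift $\bar y_{st}$ units along it.
- For each edge $st$ with $t\notin E_s$, shift $\bar y_{st}$ units along it. Then reassign $q^t_{sr}$ of them from $t$ to each $r\ne s$.

This changes at most $p+1$ bought capacities and one hub budget, so it is permitted. To state its cost, define
$$e_{st}=\max\{0,\ \alpha_t-\gamma_{st},\ \mu\alpha_t-\rho_s\}.$$

**Lemma 4.5.** *Every source with $w_s>0$ satisfies*
$$R_s\le\eta+\varepsilon\sum_{t\in O_s}f_t^*+\sum_{t\in E_s}(B_t-\Gamma_t)+\sum_{t:\,y_{st}>0}\big(\Pi_{st}+y_{st}(e_{st}+\xi_t)\big).$$

*Proof.* We bound the change in $\Phi$ caused by $\mathsf{close}(s)$.

*The hub.* Every $t\in O_s\setminus E_s$ has $u_t^*>0$. Hence
$$\bar f_t\le\Lambda f_t^*\le\frac{\Lambda}{p}\sum_{t'\in O_s}f_{t'}^*.$$
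By the choice of $p$, the hub term of $\Phi$ grows by at most $\varepsilon\sum_{t\in O_s}f_t^*$.

*The source $s$.* Let $\theta\Delta_s$ be the sum of $y_{st}$ over the profitable edges $st$ with $t\in E_s$. The new load of $s$ is $v=\theta u_s^*+(1-\theta)a_s$. Its new function $g'$ satisfies
$$g'(v)\le g_s(v)+f_s(a_s)-g_s(a_s).$$
If $a_s=u_s^*$, then $v=a_s$ and this is (1). If $a_s=z_s^-$, then $f_s(a_s)=g_s(a_s)$. In that case $g_s(v)$ is an interpolation between sizes that are at most $z_s^-$, where $\psi_s$ has not changed, so $g'(v)\le g_s(v)$.

By convexity, the potential term of $s$ therefore changes by at most
$$-R_s+g_s(v)-g_s(u_s)\le-R_s-\rho_s\theta\Delta_s-\sigma_s(1-\theta)(u_s-a_s).$$
Thus, besides $R_s$, we save $\rho_s$ for each unit removed by an $\mathsf{add}$, and $\sigma_s$ for each other unit removed.

*Other sources.* A source $r\ne s$ loses at most $\Delta_r$ units, and saves at least $\rho_r$ for each. It receives load only if $w_r>0$. By property 3 and (8), it then receives at most $z_r^+-u_r$ units. All slopes of $g_r$ below $z_r^+$ are at most $\sigma_r$, so each unit received costs at most $\sigma_r$.

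We now group these per-unit amounts, and the changes in service cost, by sink.

*Sinks in $E_s$.* By Lemma 4.3(a), the operation $\mathsf{add}(t)$ contributes at most $B_t-\Gamma_t$. If $st$ is not profitable, the additional shift contributes at most
$$\bar y_{st}\big(\alpha_t+\lambda(\ell_{st}^*-\ell_{st})-\sigma_s\big)\le\bar y_{st}(\alpha_t-\gamma_{st})\le y_{st}e_{st}.$$

*Other sinks.* A unit forwarded to $r\ne s$ contributes at most $\pi^t_{sr}$. Units stay at $t$ only if $t\in O_s\setminus E_s$, and then Lemma 4.3(b) applies. Each such unit contributes at most
$$\lambda(\ell_{st}^*-\ell_{st})-\sigma_s+\mu\alpha_t+\lambda c_{st}+\xi_t\le\pi^t_{ss}+e_{st}+\xi_t.$$
So this sink contributes at most $\Pi_{st}+y_{st}(e_{st}+\xi_t)$.

The total change is at least $-\eta$. Since $\Pi_{st}$, $e_{st}$ and $\xi_t$ are nonnegative, the lemma follows. ∎

**Summing the inequalities.** We can now bound the cost of the output.

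**Theorem 4.6.** *On a step instance of spread $\Lambda$, started from a solution of cost at most $G$, the algorithm of Section 3 returns a solution $S$ such that, for every solution $S^*$,*
$$c(S)\le(2+\tau+\varepsilon)\,c_f(S^*)+(1+4\mu)\,c_s(S^*)+6\varepsilon G.$$

*Proof.* Multiply the inequality of Lemma 4.5 by $w_s$ and sum over $s$. By property 4, the sources with $t\in O_s$ have total weight at most one, for each sink $t$. So the hub terms sum to at most $\varepsilon c_f(S^*)$.

For the same reason, the coefficient of $B_t-\Gamma_t$ is at most one. By (7), we may raise it to one at an additive cost of $\eta$. The terms $\Pi_{st}$ are bounded by (9), and $\sum_sy_{st}\xi_t\le(1-\mu)\hat m_t$.

Combining the result with Lemma 4.2 and (6) gives
$$\sum_i\big(m_i+\mu h_i(u_i)\big)\le(2+\varepsilon)c_f(S^*)+(1-\mu)\sum_i\hat m_i+4n\eta+\sum_{st}y_{st}T_{st},\tag{10}$$
where
$$T_{st}=\rho_s-\max(\alpha_t,\gamma_{st})+\begin{cases}2\lambda\ell_{st}^*+e_{st},&s\text{ regular},\\0,&s\text{ overloaded}.\end{cases}$$

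We next choose the assignment $x'$ for Lemma 4.1. Starting from $x$, shift in full every edge from an overloaded source, and every edge from a regular source with $\ell_{st}>\ell_{st}^*$. The resulting loads satisfy $u_i'\le\max(b_i,u_i^*)$, so
$$\big(f_i(u_i')-m_i\big)^+\le f_i^*-\hat m_i.\tag{11}$$
Put $\ell'_{st}=\ell^*_{st}$ if $s$ is overloaded, and $\ell'_{st}=\min(\ell_{st},\ell^*_{st})$ if $s$ is regular. Then $c_s(x')=L_0+\sum_{st}y_{st}\ell'_{st}$.

We claim that every edge satisfies
$$T_{st}+\mu\ell_{st}+(1-\mu)\ell_{st}'\le(1+2\lambda)\ell_{st}^*.\tag{12}$$
Drop the subscripts and put $d=\ell-\ell^*$, so that $\gamma=\rho+\lambda d$. For an overloaded source, the left side is at most
$$\ell^*+(\mu-\lambda)d=\ell^*-\mu d\le(1+\mu)\ell^*.$$
For a regular source, (12) is equivalent to
$$\rho+\min(d,\mu d)+e\le\max(\alpha,\gamma).$$
Since $\mu\le\lambda\le1$, we have $\rho+\min(d,\mu d)\le\gamma$. This settles the cases $e=0$ and $e=\alpha-\gamma$. If $e=\mu\alpha-\rho$, the left side is at most
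$$\mu d+\mu\alpha=\tfrac12(\gamma-\rho)+\mu\alpha\le\tfrac12(\gamma+\alpha),$$
because $\rho,\alpha\ge0$ and $\mu\le1/2$. This proves (12).

Multiply (12) by $y_{st}$, sum over the edges, and use $L_0\le L_0^*$. We get
$$\sum_{st}y_{st}T_{st}+\mu c_s(x)+(1-\mu)c_s(x')\le(1+4\mu)c_s(S^*).$$
Together with (10), (11) and Lemmas 3.1 and 4.1, this gives
$$c(S)\le(2+\tau+\varepsilon)c_f(S^*)+(1+4\mu)c_s(S^*)+(1-\mu-\tau)\sum_i\hat m_i+4n\eta+\sum_vH_v.$$
Finally, $1-\mu\le\ln(1/\mu)=\tau$, and the last two terms total at most $6\varepsilon G$ by (4). ∎

### 4.3 Handling general cost functions in polynomial time

We now remove the assumptions made in Section 3. Rounding the costs produces step functions. Splitting each facility by cost scale, using the shifting technique of Hochbaum and Maass [15], then bounds the spread. Assume that $L=1/\varepsilon$ is an integer.

**Lemma 4.7.** *Given a general instance and a number $K>0$, we can construct in polynomial time $L$ step instances of spread $2^L$ with the following properties.*

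*(a) A solution of any of them yields a solution of the original instance of no greater cost.*

*(b) A solution $S$ of the original instance with $c(S)\le K$ yields a solution of each of them with the same service cost. Its facility cost is at most $3(c_f(S)+\varepsilon K)$ in every instance, and at most $(1+2\varepsilon)(c_f(S)+\varepsilon K)$ in at least one.*

*Proof.* Let $\beta=\varepsilon K/|F|$. Define $\tilde f_i(u)=\beta\lceil f_i(u)/\beta\rceil$ if $f_i(u)\le K$ and $u\le\sum_jd_j$. Otherwise let $\tilde f_i(u)=\infty$. This is a step function, and its sizes are found by querying the budgets $0,\beta,2\beta,\dots,K$. The rounding adds at most $\varepsilon K$ to the cost of a solution of cost at most $K$.

For an offset $o\in\{0,\dots,L-1\}$, use the thresholds $\beta_0=0$ and $\beta_k=2^{o+(k-1)L}\beta$ for $k\ge1$. Stop at the first threshold that is at least $K$.

For a facility $i$, let $U_k$ be the largest $u$ with $\tilde f_i(u)\le\beta_k$, and put $U_{-1}=0$. Replace $i$ by copies at the same location, one for each $k$ with $U_k>U_{k-1}$. Copy $k$ costs nothing at load 0, and it costs
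$$\tilde f_i(U_{k-1}+u)\qquad\text{at load }0<u\le U_k-U_{k-1}.$$
Larger loads have infinite cost. Copy 0 is free. The positive finite costs of any other copy are within a factor $2^L$ of each other, so the spread is $2^L$.

For (a), let $k$ be the highest copy in use, and let $u$ be its load. The total load of all copies is at most $U_{k-1}+u$. So the cost of copy $k$ alone pays for the original facility.

For (b), distribute a load $u$ by filling the copies in order. The last copy used costs $\tilde f_i(u)$. Each earlier copy $k$ costs at most $\beta_k$, and $\beta_k<\tilde f_i(u)$.

Over all $L$ offsets, each number $2^j\beta$ occurs as a threshold at most once. So the earlier copies cost at most $2\tilde f_i(u)$ in total over all offsets. This gives the first bound, and averaging over the offsets gives the second. ∎

**Theorem 4.8.** *Fix a rational $\mu\in(0,1/2]$ and $\varepsilon'>0$. For the problem and input model of Section 2.1, a deterministic polynomial-time algorithm finds a solution $S$ such that, for every solution $S^*$,*
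$$c(S)\le\big(2+\ln(1/\mu)+\varepsilon'\big)\,c_f(S^*)+(1+4\mu+\varepsilon')\,c_s(S^*).$$

*Proof.* Maintain a solution $S$ and a power of two $K\ge c(S)$. Initially $S=S_0$ and $K<2c(S_0)$.

In each round, construct the instances of Lemma 4.7. Since $\varepsilon\le1/3$, the solution $S$ yields a solution of cost at most $G=4K$ in each of them. Run the algorithm of Section 3 on each instance and translate the results back. Replace $S$ by the cheapest solution seen so far. If $c(S)\le K/2$, halve $K$ and repeat. Otherwise stop.

There are $O(1+\log(c(S_0)/\mathrm{OPT}))$ rounds. The instances in a round depend only on the input and on $K$, so all numbers have polynomial length. Each round takes polynomial time for fixed $\varepsilon$.

In the last round, $c(S)\le K<2c(S)$. If $c(S^*)>K$, the claim is immediate. Otherwise Lemma 4.7 and Theorem 4.6 give
$$c(S)\le(2+\tau+\varepsilon)(1+2\varepsilon)\big(c_f(S^*)+\varepsilon K\big)+(1+4\mu)c_s(S^*)+24\varepsilon K.$$
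The terms containing $K$ total $O(\varepsilon)\,c(S)$. Move them to the left side, and choose $\varepsilon$ small enough in terms of $\mu$ and $\varepsilon'$. ∎

For fixed $\mu$, the exponent of the running time is $2^{O(1/\varepsilon')}$.

### 4.4 Balancing the two factors

Take $\mu=0.44975$. Then $1+4\mu=2.799$ and $2+\ln(1/\mu)<2.7991$. Theorem 4.8 with $\varepsilon'=0.0009$ gives our main result.

**Theorem 4.9.** *Metric universal facility location with splittable demands and nondecreasing, left-continuous costs, given as in Section 2.1, has a deterministic polynomial-time 2.8-approximation algorithm.*

In particular, the ratio 2.8 holds for arbitrary opening costs and non-uniform hard capacities, and no capacity is violated. With unit demands and integer capacities, a final minimum cost flow computation on the open facilities assigns each client to a single facility at no extra cost.

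## 5 Conclusion

We have reduced the approximation ratio for universal facility location from $5+\varepsilon$ to 2.8. We do not know whether the analysis is tight. The best lower bound we know is still the 1.463 of the uncapacitated problem [12].

One visible loss is the round trip to a hub in Lemma 3.1, which is the reason for taking $\lambda=2\mu$. A cheaper way to handle closings that need many inexpensive facilities could lower the ratio further. It would also be useful to reach the same ratio with a small exponent in the running time.

Our proof uses monotonicity throughout, since unused capacity must always be harmless. It therefore does not apply to facilities with lower bounds on their loads.
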